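# The Price of a Universal Mechanism under Information Density Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the optimal mechanism of Grosse, Saeidian, Sadeghi, Oechtering and Skoglund for asymmetric local information privacy can be extended. Their mechanism maximizes all sub-convex utilities at once, provided that the upper bound on information density implies the lower one. For a full-support prior on $N\ge3$ symbols, we show that no such universal mechanism exists when neither bound implies the other. We then bound the factor $\Gamma$ by which the permitted relative change from prior to posterior must shrink for all competitors before one mechanism dominates them. For uniform priors, we determine $\Gamma$ up to absolute constants for all finite positive privacy parameters. It changes behavior when the two permitted changes differ by a factor of about $\sqrt N$. For arbitrary full-support priors, we determine $\Gamma$ up to a logarithmic factor, and we exhibit priors attaining each of our two bounds up to constants.

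## I. Introduction

Privatized data are often released before their use is known. It is then desirable to have a *universal* mechanism, that is, one that is optimal for every later decision problem. For differential privacy, such mechanisms exist for counting queries with monotone losses [6], but fail to exist in slightly more general settings [7]. Their existence is tied to the geometry of the set of permitted posteriors [8]. For local differential privacy, [9] studies the fraction of the value of information that one channel can guarantee across a family of tasks.

Context-aware privacy notions admit a strong positive result. *Pointwise maximal leakage* (PML) [4] bounds the information density from above, and *asymmetric local information privacy* (ALIP) [3] adds a separate lower bound. Grosse et al. [1] show that one of the two bounds is redundant when they are sufficiently unbalanced (see also [2]). Building on [5], they obtain one ALIP mechanism that maximizes every sub-convex utility when the lower bound is redundant [1, Cor. 4]. This leaves a wedge of parameters, shown in [1, Fig. 1], in which both bounds matter. For large alphabets, the wedge contains all but very unbalanced parameter pairs.

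In this paper, we ask how much of this universality survives inside the wedge. We let one mechanism use the full budget, give its competitors a budget that is $\Gamma$ times smaller, and look for the least $\Gamma$ at which it is at least as useful as each of them for every task.

Shrinking factors of this kind appear as compatibility and steering degrees in general probabilistic theories [10], [11]. The results there on two-outcome measurements and centrally symmetric bodies already suggest the order $\sqrt N$ for symmetric bounds and a uniform prior. Our concern is the dependence on the asymmetry and on the prior, for competitors with any number of outcomes. To our knowledge, this dependence has not been determined before.

### A. Summary of contributions and outline

Section II defines $\Gamma$ and the parameters that govern it. In Section III, we show that exact universality ends at the boundary of the wedge when $N\ge3$, and we prove lower bounds on $\Gamma$. Section IV constructs a mechanism for every full-support prior. It matches the lower bounds up to a constant for uniform priors and up to a logarithmic factor in general. Section V evaluates the bounds and shows how far into the wedge the mechanism of [1] remains order-optimal.

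## II. System Model and Privacy Metrics

The private variable $X$ has a prior $P_X$ with full support on an alphabet $\mathcal X$ of size $N\ge2$. Its smallest and largest probabilities are $p_{\min}$ and $p_{\max}$. A mechanism $W$ maps $X$ to an output $Y$ in a finite alphabet.

All random vectors have finite support, and $\bar A=A-\mathbb EA$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_T$ for the indicator of a set $T$, and $e_x=\mathbf 1_{\{x\}}$. Logarithms are natural, and $\asymp$ denotes equality up to absolute constant factors.

*1) Bounds on information density.* Let $i(x;y)=\log\bigl(P_{X|Y=y}(x)/P_X(x)\bigr)$, and fix $\epsilon_l,\epsilon_u\in(0,\infty)$.

**Definition 1** (ALIP, [3]). A mechanism satisfies $(\epsilon_l,\epsilon_u)$-ALIP if $-\epsilon_l\le i(x;y)\le\epsilon_u$ for all $x,y$. The case $\epsilon_l=\epsilon_u=\epsilon$ is *local information privacy* ($\epsilon$-LIP).

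We describe $W$ by the random vector $Z_W=(e^{i(x;Y)}-1)_{x\in\mathcal X}$, where $Y\sim P_Y$. It satisfies $\mathbb EZ_W=0$ and $\langle P_X,Z_W\rangle=0$. Conversely, any $Z\ge-1$ with these two properties comes from the mechanism $W(z|x)=\mathbb P[Z=z](1+z_x)$. With
$$a=1-e^{-\epsilon_l},\qquad b=e^{\epsilon_u}-1,$$
ALIP reads $-a\le Z_W\le b$. We denote this class of mechanisms by $\mathcal M(a,b)$.

*2) Utility and post-processing.* A sub-convex utility [5] is a sum, over the columns of $W$, of a convex and positively homogeneous function. Equivalently, it has the form $\mathbb E\varphi(Z_W)$ with $\varphi$ convex.

Write $A\preceq B$ if $\mathbb E\varphi(A)\le\mathbb E\varphi(B)$ for all convex $\varphi$. By Blackwell's theorem [14], $A\preceq B$ holds if and only if some coupling satisfies $\mathbb E[B\mid A]=A$. Moreover, $Z_{W'}\preceq Z_W$ holds if and only if $W'$ is a post-processing of $W$. We then say that $W$ *dominates* $W'$.

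Linear maps preserve $\preceq$. Jensen's inequality gives $\mathbb E[B\mid C]\preceq B$, and $\bar A\preceq\gamma\bar A$ for $\gamma\ge1$. In particular, a random point of a polytope only moves up in this order when it is *rounded* to a random vertex with the same conditional mean.

**Definition 2** (Price of universality). $\Gamma$ is the infimum of all $\gamma\ge1$ such that some mechanism in $\mathcal M(a,b)$ dominates every mechanism in $\mathcal M(a/\gamma,b/\gamma)$. A mechanism achieving $\gamma=1$ is *universal*.

If $\epsilon_l,\epsilon_u\le1$, the ALIP parameters of $\mathcal M(a/\gamma,b/\gamma)$ are within a factor of two of $\epsilon_l/\gamma$ and $\epsilon_u/\gamma$.

*3) A normal form.* Define
$$q=\frac{\min\{a,b\}}{a+b}\le\frac12,\qquad \mathcal K=\{u\in[0,1]^{\mathcal X}:\langle P_X,u\rangle=q\},\qquad k=\max_{u\in\mathcal K}\sum_xu_x .$$
Call a random vector $U$ *feasible* if $U\in\mathcal K$ and $\mathbb EU=q\mathbf 1$. Put $U=(b\mathbf 1-Z_W)/(a+b)$ if $a\ge b$, and $U=(a\mathbf 1+Z_W)/(a+b)$ otherwise. This identifies $\mathcal M(a,b)$ with the feasible vectors. Hence $\Gamma$ is the infimum of all $\gamma\ge1$ for which some feasible $U^*$ satisfies
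$$\bar U\preceq\gamma\,\bar U^*\quad\text{for every feasible }U.\tag{1}$$

The maximum defining $k$ is found by filling the least likely coordinates first. In particular, the $\lfloor k\rfloor$ least likely symbols have total probability at most $q$. Since $q\mathbf 1\in\mathcal K$, we have $k\ge qN$, with equality for the uniform prior.

In this notation, [1, Props. 1 and 2] make one of the two bounds redundant when $q\le p_{\min}$, which is equivalent to $k\le1$. The wedge is therefore the region $k>1$.

*4) New and existing results.* With $\ell=\log(1/q)$ and $\ell'=1+\log\min\{k,1/q\}$, set
$$F(k,q)=\frac{k}{\ell'+\sqrt{kq\ell'}},\qquad G(k,q)=\frac k\ell\,\log\Bigl(1+\sqrt{\frac{\ell}{kq}}\Bigr).$$
Table I summarizes the bounds. Here $C$ is an absolute constant.

| Setting | Price | Source |
|---|---|---|
| $k\le1$ | $\Gamma=1$ | [1], [5] for $a\ge b$; Prop. 1 |
| $k>1$, any prior | $F/12\le\Gamma\le CG$ | Thms. 1 and 2 |
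| $k>1$, uniform prior | $\Gamma\asymp G$ | Cor. 1 |
| $k>1$ and $kq\ge\ell'$, any prior | $\Gamma\asymp\sqrt{k/(q\ell)}$ | Cor. 2 |
| integer $k\ge2$, a two-level prior | $\Gamma\asymp F$ | Example 1 |

*Table I. The price of universality.*

## III. Lower Bounds for Universal Mechanisms

### A. Universality at an unchanged budget

We begin with two elementary statements. The first uses the polytope viewpoint of [8].

**Proposition 1.** If $k\le1$, a universal mechanism exists. If $k>1$ and $N\ge3$, none exists.

*Proof.* If $q\le p_{\min}$, then $\mathcal K$ is the simplex with vertices $(q/P_X(x))e_x$. Only one law on these vertices has mean $q\mathbf 1$, and every feasible vector rounds to it. For $a\ge b$, this law is the mechanism of [1, Cor. 4].

Conversely, let $U^*$ be universal, and let $U$ be feasible and supported on vertices. By extremality, a coupling with $\mathbb E[U^*\mid U]=U$ has $U^*=U$. So only one law on the vertices has mean $q\mathbf 1$. As $q\mathbf 1$ lies in the relative interior of $\mathcal K$, this law charges every vertex. An affine dependence among the vertices would let us perturb it. Hence $\mathcal K$ is a simplex of dimension $N-1$.

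Its $N$ outward facet normals are among the functionals $v\mapsto\pm v_x$ on $P_X^\perp$. Any $N-1\ge2$ of them are independent, so each $x$ occurs exactly once. A positive combination of them vanishes, and the only relation among the coordinates is $\sum_xP_X(x)v_x=0$. Thus all signs agree.

If the facets are $u_x\ge0$, the vertex coordinate $q/p_{\min}$ must be at most $1$. If they are $u_x\le1$, we similarly get $1-q\le p_{\min}$. In both cases $q\le p_{\min}$. ∎

One could measure the failure by a utility ratio, as [9] does for local differential privacy. This ratio collapses quickly.

**Proposition 2.** Let $P_X$ be uniform and let $k=qN\ge2$ be an integer. Normalize utilities so that a constant output has utility zero. The largest fraction of the optimum that one mechanism in $\mathcal M(a,b)$ guarantees for all sub-convex utilities is $\binom{N-1}{k-1}^{-1}$.

*Proof.* The vertices of $\mathcal K$ are the indicators of $k$-sets. Let $U^{\rm ss}$ be a uniformly random vertex, which corresponds to subset selection [15]. Subtracting a supporting affine function, we may assume $\varphi\ge0=\varphi(q\mathbf 1)$. After rounding, a feasible $U$ gives each vertex probability at most $q$. Therefore
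$$\mathbb E\varphi(U)\le q\tbinom Nk\,\mathbb E\varphi(U^{\rm ss})=\tbinom{N-1}{k-1}\,\mathbb E\varphi(U^{\rm ss}).$$

Conversely, round any feasible $U^*$ and choose a vertex $\mathbf 1_T$ of probability at most $\binom Nk^{-1}$. The function $\varphi(u)=(\sum_{x\in T}u_x-k+1)_+$ equals one at $\mathbf 1_T$. It vanishes at the other vertices and at $q\mathbf 1$. So $\mathbb E\varphi(U^*)\le\binom Nk^{-1}$. The feasible vector that equals $\mathbf 1_T$ with probability $q$, and $\frac q{1-q}\mathbf 1_{\mathcal X\setminus T}$ otherwise, has utility $q$. ∎

### B. Lower bounds on the price

A mechanism satisfying (1) must be able to single out every light set with an event of probability $q$.

**Lemma 1.** Let $U^*$ satisfy (1), and put $\lambda=1/\gamma$. Let $T\subseteq\mathcal A\subseteq\mathcal X$ with $P_X(\mathcal A)\le q$. Then there is a function $f$ of $U^*$, with values in $[0,1]$, such that
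$$\mathbb Ef=q,\qquad \mathbb E[fU^*_x]=q\bigl(\lambda\mathbf 1_T(x)+(1-\lambda)q\bigr)\quad\text{for }x\in\mathcal A.$$

*Proof.* Let $J$ equal $1,2,3$ with probabilities $q,q,1-2q$. On $\mathcal A$, let $U$ equal $\mathbf 1_T$, $\mathbf 1_{\mathcal A\setminus T}$ or $0$ accordingly. Give every other coordinate the value
$$\frac{q-\sum_{x\in\mathcal A}P_X(x)U_x}{1-P_X(\mathcal A)}.$$
This value lies in $[0,1]$ and has mean $q$, so $U$ is feasible. Choose a coupling with $\mathbb E[\bar U^*\mid U]=\lambda\bar U$, with $J$ and $U^*$ conditionally independent given $U$. Then $f=\mathbb P[J=1\mid U^*]$ has the stated properties. ∎

We now choose the set at random and show that no $U^*$ correlates well with all choices.

**Theorem 1.**

(a) For every prior with $k>1$, we have $\Gamma\ge F(k,q)/12$.

(b) If $p_{\max}\le q$, then $\Gamma\ge G(q/p_{\max},q)/6$. In particular, $\Gamma\ge G(k,q)/6$ for the uniform prior with $k>1$.

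*Proof.* Let $U^*$ satisfy (1), and put $\lambda=1/\gamma$.

*1) Part (a).* Let $\mathcal A$ consist of the $n=\lfloor k\rfloor\ge k/2$ least likely symbols. Given $U^*$, draw independent bits $R_x$ with means $U^*_x$ for $x\in\mathcal A$. Independently of $(U^*,R)$, draw independent uniform signs $(\sigma_x)_{x\in\mathcal A}$. Let $f$ be the function of Lemma 1 for $T=\{x:\sigma_x=1\}$.

For $0<t\le1/2$, put $\Xi=\sum_{x\in\mathcal A}(\sigma_x-t)R_x$. Averaging Lemma 1 over $\sigma$ gives
$$\mathbb E[f\Xi]=qn\Bigl(\frac{(1-t)\lambda}2-t(1-\lambda)q\Bigr)\ge qn\Bigl(\frac\lambda4-tq\Bigr).\tag{2}$$

Since $\cosh(2t)\le e^{2t^2}$, we have $\mathbb E[e^{2t\Xi}\mid R]\le1$. Let $\kappa=\min\{k,1/q\}\ge1$, so that $\mathbb P[R\ne0]\le\min\{nq,1\}\le q\kappa$. Every real $w$ satisfies $w\le\log\kappa+e^w/\kappa$, and $\Xi=0$ when $R=0$. Hence
$$2t\,\mathbb E[f\Xi]\le(\log\kappa)\,\mathbb Ef+\frac1\kappa\,\mathbb E\bigl[e^{2t\Xi};R\ne0\bigr]\le q\ell'.\tag{3}$$

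Combining (2) and (3) yields $\lambda n\le4tkq+2\ell'/t$. With $t=\min\{1/2,\sqrt{\ell'/(2kq)}\}$, this becomes $\lambda n\le6(\ell'+\sqrt{kq\ell'})$. Therefore $\gamma\ge F/12$.

*2) Part (b).* Let $k_0=q/p_{\max}$ and $n=\lfloor k_0\rfloor\ge k_0/2$. Draw $x_1,\dots,x_n$ independently from $P_X$ and independently of $U^*$. The set $T=\mathcal A=\{x_1,\dots,x_n\}$ has probability at most $q$. Let $f$ be its function from Lemma 1, and put $\Xi=\sum_j(U^*_{x_j}-q)$. Then $\mathbb E[f\Xi]=qn\lambda(1-q)$.

Given $U^*$, the variables $U^*_{x_j}$ are independent, lie in $[0,1]$, and have mean $\langle P_X,U^*\rangle=q$. So $\mathbb Ee^{t\Xi}\le\exp(nq(e^t-1-t))$ for $t>0$. Jensen's inequality under the density $f/q\le1/q$ gives
$$tn\lambda(1-q)\le\ell+nq(e^t-1-t).$$
Take $t=\log(1+y)$ with $y=\sqrt{\ell/(k_0q)}$. Then $e^t-1-t\le y^2/2$, so the right side is at most $3\ell/2$. The left side is at least $tk_0\lambda/4$. Therefore $\gamma\ge k_0t/(6\ell)=G(k_0,q)/6$. ∎

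## IV. Application to Mechanism Design

We now construct a mechanism whose price is of order at most $G$. Its main component reports a random set of symbols. To imitate a competitor, the receiver draws about $1/q$ candidate outputs of that competitor and keeps the one that overlaps most with the reported set.

Selection by extreme overlap goes back to Werner's hidden-variable model [12]. Discarding symbols claimed by several candidates is a standard step in contention resolution [13]. The next lemma shows that, combined, the two steps give an exactly linear conditional mean, as post-processing requires.

### A. Imitating a competitor by selection

**Lemma 2.** Let $\mathcal A$ be finite, and let $K\ge1$ and $m\ge2$ be integers. Let $U\in[0,1]^{\mathcal A}$ satisfy $\mathbb EU=q\mathbf 1$ and $\sum_xU_x\le K$. Let $S$ contain each element of $\mathcal A$ independently with probability $q$. For independent $\mathrm{Bin}(K,q)$ variables $M_1,\dots,M_m$, define
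$$\alpha=\frac{\mathbb E\max_iM_i-Kq}{K},\qquad\lambda_0=\alpha(1-q)^{m-2}.$$
Then $U$ and $S$ have a coupling such that
$$\mathbb E[\mathbf 1_S\mid U]-q\mathbf 1=\lambda_0\bar U,\qquad\mathbb P[S=s\mid U]\le m\,\mathbb P[S=s]\quad\text{for all }s\subseteq\mathcal A.$$

*Proof.* The vertices of $\{u\in[0,1]^{\mathcal A}:\sum_xu_x\le K\}$ are indicator vectors. So we can round $U$ to a set $T$ with $|T|\le K$ and $\mathbb E[\mathbf 1_T\mid U]=U$. Take $m$ independent copies $(U^{(i)},T_i)$ of this pair.

Let $B_i$ consist of the elements of $T_i$ that lie in no other $T_j$, padded with its own dummy elements to size $K$. Draw $S$ independently of the pairs, and extend it to $S^+$ by including each dummy independently with probability $q$. Let $I$ maximize $|S^+\cap B_i|$, with ties broken uniformly.

The blocks are disjoint. Given the pairs, the $m$ counts are therefore independent $\mathrm{Bin}(K,q)$ variables. So $I$ is uniform and independent of the pairs, and $U^{(I)}$ has the law of $U$. Our coupling is $(U^{(I)},S)$. Given the pairs, the event $I=i$ has probability $1/m$, which proves the second claim.

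Now condition on the pairs and on $I=i$. By symmetry, the bias $\mathbb P[x\in S]-q$ equals $\alpha$ on $B_i$. The bias of an element averages to zero over $I$, so it equals $-\alpha/(m-1)$ on every other block. It is zero outside the blocks. Average over the pairs other than the $i$-th:

- An element of $T_i$ lies in $B_i$ with probability $(1-q)^{m-1}$ and never lies in another block. Its bias is $\lambda_0(1-q)$.
- An element outside $T_i$ lies in another block with probability $(m-1)q(1-q)^{m-2}$. Its bias is $-\lambda_0q$.

The bias is thus $\lambda_0(\mathbf 1_{T_i}(x)-q)$. Averaging over $T_i$ given $U^{(i)}$ proves the first claim. ∎

The quantity $\alpha$ is a normalized maximum load, whose asymptotics are classical [16]. We need an estimate that is uniform in the parameters, so we include a proof. Write
$$\Delta=\frac kG=\frac{\ell}{\log(1+y)},\qquad y=\sqrt{\frac\ell{kq}}.$$

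**Lemma 3.** Assume $k>1$ and $\Delta\ge24$. Then $q\ge k^{-2}$ and $\Delta\le3\sqrt k$. Moreover, for $K=\lceil k\rceil$ and $m=\lfloor1/q\rfloor+1$, we have $\lambda_0\ge1/(1200\,G)$.

*Proof.* Suppose $q<k^{-2}$. Then $y\ge q^{-1/4}/2$, and concavity gives $\log(1+y)\ge\frac12\log(1+q^{-1/4})\ge\ell/8$. So $\Delta\le8$, a contradiction. Next, $\log(1+y)\ge y/(1+y)$ and $q\ell\le1$ give
$$\Delta\le\ell+\sqrt{kq\ell}\le2\log k+\sqrt k\le3\sqrt k.$$

Put $s=\Delta/12\ge2$ and $q'=q+s/K\le3/4$. Let $D$ be the relative entropy of $\mathrm{Bin}(K,q')$ with respect to $\mathrm{Bin}(K,q)$. We bound $D$ by its symmetrized version and use $(1-q)/(1-q')\le1+4s/K\le(1+s/(Kq))^2$. This gives
$$D\le s\log\frac{q'(1-q)}{q(1-q')}\le3s\log\Bigl(1+\frac s{kq}\Bigr)\le6s\log(1+y)=\frac\ell2,$$
where the third inequality uses $s/(kq)\le y^2/\log(1+y)\le y(1+y)$.

A binomial variable is at least the integer part of its mean with probability at least $1/2$ [17]. So the event $E=\{M_1-Kq\ge s-1\}$ has probability at least $1/2$ under $\mathrm{Bin}(K,q')$. Data processing gives $D\ge\frac12\log(1/\mathbb P[E])-\log2$, and hence $\mathbb P[E]\ge q/4$.

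By Jensen's inequality in $M_1$, and since $m-1\ge1/(2q)$,
$$K\alpha\ge\mathbb E\Bigl(\max_{i\ge2}M_i-Kq\Bigr)_+\ge(s-1)\bigl(1-e^{-1/8}\bigr)\ge\frac\Delta{216}.$$
The claim follows from $K\le2k$ and $(1-q)^{m-2}\ge(1-q)^{1/q-1}\ge1/e$. ∎

### B. Enforcing the privacy constraint

The set $S$ does not yet define a private mechanism, because its prior probability can be much larger than $q$. We will truncate it and repair the resulting error exactly.

Call a random vector $V$ *admissible* if $V\in[0,1]^{\mathcal X}$, $\langle P_X,V\rangle\le3q$, and $\mathbb EV\le q\mathbf 1$.

**Lemma 4.** Let $V_1,V_2,V_3$ be admissible and let $\gamma\ge1$. Suppose that every feasible $U$ has a decomposition $\bar U=A_1+A_2+A_3$ with $A_j\preceq\gamma\bar V_j$. Then $\Gamma\le12\gamma$.

*Proof.* Let $\Pi v=v-\langle P_X,v\rangle\mathbf 1$. The coordinates of $\Pi\bar V_j$ lie in $[-4q,1+q]$. With $J$ uniform on $\{1,2,3\}$ and independent of the $V_j$, the vector
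$$U^*=q\mathbf 1+\tfrac14\Pi(\bar V_J)$$
is therefore feasible. For feasible $U$, we have $\bar U=\Pi\bar U=\sum_j\Pi A_j$. Every convex $\varphi$ then satisfies
$$\mathbb E\varphi(\bar U)\le\tfrac13\sum_j\mathbb E\varphi(3\Pi A_j)\le\tfrac13\sum_j\mathbb E\varphi(3\gamma\Pi\bar V_j)=\mathbb E\varphi(12\gamma\bar U^*).\qquad∎$$

The other components report single symbols, like the mechanism of [1], [5]. Let $h_x=\min\{1,q/P_X(x)\}$. For $c\in[0,q]^{\mathcal X}$ with $\sum_xc_x/h_x\le1/2$, let $V^c$ equal $h_xe_x$ with probability $c_x/h_x$ for each $x$, and $0$ otherwise. This vector is admissible.

**Lemma 5.** If $B\ge0$, $\mathbb EB\le c$, and always $\sum_xB_x/h_x\le1/2$, then $\bar B\preceq\bar V^c$.

*Proof.* Given $B$, output $h_xe_x$ with probability $(B_x-\mathbb EB_x+c_x)/h_x$ for each $x$, and $0$ otherwise. These probabilities are nonnegative and sum to at most one. The output has the law of $V^c$, and its conditional mean is $\bar B+c$. ∎

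**Theorem 2.** For every prior with $k>1$, we have $\Gamma\le C\,G(k,q)$, where one may take $C=14400$.

*Proof.* Let $U$ be feasible. The laws of the vectors $V_j$ below do not depend on $U$.

*1) The case $\Delta<24$.* Since $1/h_x\le1+P_X(x)/q$, every $u\in\mathcal K$ satisfies $\sum_xu_x/h_x\le k+1\le2k$. Lemma 5 with $B=U/(4k)$ and $c=q\mathbf 1/(4k)$ gives $\bar U\preceq4k\bar V^c$. Lemma 4, with $A_2=A_3=0$ and $V_2=V_3=0$, yields $\Gamma\le48k\le1152\,G$.

*2) The case $\Delta\ge24$.* Lemma 3 gives $q\ge k^{-2}$, $k\ge64$ and $G\ge\sqrt k/3$. Put $L=6\log k\le18G$, and split the alphabet into
$$\mathcal A=\{x:P_X(x)\le q/L\},\qquad\mathcal H=\mathcal X\setminus\mathcal A.$$
A subscript $\mathcal A$ or $\mathcal H$ on a vector sets its other coordinates to zero.

On $\mathcal H$ we have $1/h_x\le LP_X(x)/q$, so $\sum_{x\in\mathcal H}u_x/h_x\le L$ for $u\in\mathcal K$. Apply Lemma 5 with $B=U_{\mathcal H}/(2L)$ and $c=q\mathbf 1_{\mathcal H}/(2L)$, and call the resulting vector $V_1$. Then
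$$A_1:=\bar U_{\mathcal H}\preceq2L\bar V_1.$$

On $\mathcal A$, couple $U_{\mathcal A}$ with $S$ by Lemma 2, using the parameters of Lemma 3. Take $S$ conditionally independent of $U$ given $U_{\mathcal A}$. Let $O$ be the event $P_X(S)>3q$. The weights $LP_X(x)/q$ lie in $[0,1]$ on $\mathcal A$, and their sum over $S$ has mean at most $L$. The exponential Markov inequality gives
$$\mathbb P[O]\le e^{(e-1)L-3L}\le k^{-6}.$$
Since $m\le2/q$ and $q^2\ge k^{-4}$, Lemma 2 implies $\mathbb P[O\mid U]\le mk^{-6}\le q/(2k)$.

Let $V_2$ equal $\mathbf 1_S$ off $O$ and $0$ on $O$. It is admissible. The truncation error $B'=\mathbb E[\mathbf 1_S-V_2\mid U]$ satisfies
$$0\le B'\le c':=\frac q{2k}\mathbf 1_{\mathcal A}.$$
Because $h_x=1$ on $\mathcal A$ and $qN\le k$, Lemma 5 applies. It gives $\bar B'\preceq\bar V_3$ with $V_3=V^{c'}$. By Lemma 2,
$$\bar U_{\mathcal A}=A_2+A_3,\qquad A_2:=\frac{\mathbb E[\bar V_2\mid U]}{\lambda_0}\preceq\frac{\bar V_2}{\lambda_0},\qquad A_3:=\frac{\bar B'}{\lambda_0}\preceq\frac{\bar V_3}{\lambda_0}.$$
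Lemma 4 with $\gamma=\max\{2L,1/\lambda_0\}\le1200\,G$ completes the proof. ∎

## V. Evaluating the Price of Universality

### A. Uniform priors

Let $r=1/q=1+\max\{a/b,\,b/a\}$ measure the asymmetry of the two bounds.

**Corollary 1.** Let $P_X$ be uniform. If $r\ge N$, then $\Gamma=1$. If $2\le r<N$, then
$$\Gamma\asymp\frac N{r\log r}\,\log\Bigl(1+r\sqrt{\frac{\log r}N}\Bigr).$$
In particular, for fixed $\eta>0$,
$$\Gamma\asymp\begin{cases}N/r,&N^{1/2+\eta}\le r<N,\\[2pt] \sqrt N\,\dfrac{\log\log N}{\log N},&r=\sqrt N,\\[6pt] \sqrt{N/\log r},&2\le r\le\sqrt{N/\log N},\end{cases}$$
where the constants in the first line depend on $\eta$.

*Proof.* Substitute $k=N/r$ in Proposition 1, Theorem 1(b) and Theorem 2. ∎

**Remark 1.** For a uniform prior and integer $k$, subset selection attains $\Gamma$ exactly. Indeed, property (1) is preserved when $U^*$ is rounded to vertices and its coordinates are permuted at random, and the result is $U^{\rm ss}$.

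### B. Arbitrary priors

**Corollary 2.** For every prior with $k>1$, we have $G/(48\ell')\le\Gamma\le CG$. If also $kq\ge\ell'$, then $\Gamma\asymp\sqrt{k/(q\ell)}$. For $\epsilon$-LIP with $\epsilon\le1$, every full-support prior has $\Gamma\asymp\sqrt N$.

*Proof.* From $G\le k/\sqrt{kq\ell}$ and $\ell'\le4\ell$, we get
$$G\le\sqrt{\frac k{q\ell}}\le2\Bigl(1+\sqrt{\frac{\ell'}{kq}}\Bigr)F.\tag{4}$$
If $kq\ge\ell'$, the right side is at most $4F$. If $kq<\ell'$, then $F\ge k/(2\ell')$, while $G\le2k$ because $1+y\le1+1/q\le q^{-2}$. In both cases $G\le4\ell'F$. Theorems 1 and 2 now give the first two claims.

For $\epsilon$-LIP, we have $q=1/(1+e^\epsilon)\in[1/4,1/2]$ and $N/4\le k\le N$. If $k>1$, then $F\asymp G\asymp\sqrt N$. Otherwise $N\le4$ and $\Gamma=1$. ∎

The uniform prior attains the upper bound $G$. The next example attains the lower bound $F$.

**Example 1.** Fix an integer $k\ge2$ and $q\in(0,1/2]$. Give $k$ symbols probability $q/k$ each, and one symbol probability $1-q$. Projection onto the first $k$ coordinates is an affine bijection from $\mathcal K$ to $[0,1]^k$, so we work in this cube. We show that $\Gamma\asymp F$.

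Put $\beta=(\log k)/(4k)$. If $q>\beta/2$, then $kq\ge\ell'/20$, and (4) gives $G\le11F$. Theorem 2 then applies.

Suppose instead that $q\le\beta/2$. With probability $q/\beta$, let $S$ contain each of the $k$ symbols independently with probability $\beta$. Otherwise let $S$ be empty. Then $\mathbf 1_S$ is feasible. Denote the law of $S$ by $\pi$.

Given a feasible $U$, round it to a set $T$. Keep each element of $T$ independently with probability $\beta$ to obtain a set $T'$, whose law we call $\pi'$. Since $(1-\beta)^k\ge k^{-1/2}\ge\beta$, every nonempty set $s$ satisfies
$$\pi'(s)\le q\beta^{|s|}\le\frac q\beta\,\beta^{|s|}(1-\beta)^k\le\pi(s).$$
Also $\pi(\emptyset)\ge1/2$. So $2\pi-\pi'$ is a probability distribution.

Output $T'$ with probability $1/2$, and otherwise output an independent draw from $2\pi-\pi'$. The output has law $\pi$, and its centered indicator has conditional mean $\beta\bar U/2$ given $U$. Hence $\Gamma\le8k/\log k\le32F$.

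### C. Discussion

Corollary 1 shows how far the mechanism of [1] can be carried into the wedge. Assume $a\ge b$ and $k>1$. To satisfy the lower bound on information density, that mechanism must run with the reduced upper bound $b'=ap_{\min}/(1-p_{\min})$. It then dominates exactly the mechanisms with $Z_W\le b'$. Its price is therefore $b/b'$, which lies between $q/p_{\min}$ and $2q/p_{\min}$.

For a uniform prior, this price has order $N/r$. No mechanism improves on it by more than a constant factor when $r\ge N^{1/2+\eta}$ for fixed $\eta>0$. At $r=\sqrt N$ the best possible improvement has order $\log N/\log\log N$, and for bounded $r$ it has order $\sqrt N$. For skewed priors the improvement can be unbounded even at fixed $N$, since $\Gamma=O(N)$ regardless of $p_{\min}$.

The logarithmic gap in Corollary 2 cannot be closed by a formula in $k$ and $q$ alone. For an integer $k\ge2$ and $q=1/(16k^2)$, the uniform prior on $k/q$ symbols has $\Gamma\asymp k$, whereas Example 1 has $\Gamma\asymp k/\log k$. We have not identified the finer feature of the prior that decides between these orders, and we have not optimized the constants.

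## VI. Conclusion

On finite alphabets with at least three symbols, universal ALIP mechanisms exist exactly where one of the two information density bounds is redundant. Elsewhere, we determined the price of universality up to absolute constants for uniform priors, and up to a logarithmic factor for all full-support priors. For uniform priors and $a\ge b$, the mechanism of [1] is exactly optimal for asymmetry $r\ge N$. After rescaling, it stays order-optimal down to $r=N^{1/2+\eta}$ for any fixed $\eta>0$, and it is no longer order-optimal at $r=\sqrt N$.

## References

[1] L. Grosse, S. Saeidian, P. Sadeghi, T. J. Oechtering, and M. Skoglund, "Quantifying privacy via information density," arXiv:2402.12967, 2024.

[2] S. Saeidian, L. Grosse, P. Sadeghi, M. Skoglund, and T. J. Oechtering, "Information density bounds for privacy," arXiv:2407.01167, 2024.

[3] M. A. Zarrabian, N. Ding, and P. Sadeghi, "On the lift, related privacy measures, and applications to privacy-utility tradeoffs," arXiv:2303.01017, 2023.

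[4] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, 2023.

[5] L. Grosse, S. Saeidian, and T. J. Oechtering, "Extremal mechanisms for pointwise maximal leakage," *IEEE Trans. Inf. Forensics Security*, 2024.

[6] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," *Proc. STOC*, 2009.

[7] H. Brenner and K. Nissim, "Impossibility of differentially private universally optimal mechanisms," *SIAM J. Comput.*, 2014.

[8] N. Fernandes, A. McIver, C. Palamidessi, and M. Ding, "Universal optimality and robust utility bounds for metric differential privacy," *J. Comput. Security*, 2023.

[9] "Releasing one private state to decision-makers with unknown utilities," arXiv:2612.08562, 2026.

[10] A. Bluhm, A. Jenčová, and I. Nechita, "Incompatibility in general probabilistic theories, generalized spectrahedra, and tensor norms," *Commun. Math. Phys.*, 2022.

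[11] A. Jenčová, "Assemblages and steering in general probabilistic theories," *J. Phys. A*, 2022.

[12] R. F. Werner, "Quantum states with Einstein-Podolsky-Rosen correlations admitting a hidden-variable model," *Phys. Rev. A*, 1989.

[13] C. Chekuri, J. Vondrák, and R. Zenklusen, "Submodular function maximization via the multilinear relaxation and contention resolution schemes," *SIAM J. Comput.*, 2014.

[14] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[15] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, 2018.

[16] M. Raab and A. Steger, "Balls into bins: A simple and tight analysis," *Proc. RANDOM*, 1998.

[17] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, 1980.
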